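# Fairness, price laws and the type of Hopf bifurcation in Dual congestion control with arbitrary delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which dual congestion control algorithms never lose stability through a sub-critical Hopf bifurcation, whatever the users and their round-trip times. An algorithm consists of a demand function, which fixes the notion of fairness, and a first-order law for the link price. Proportional fairness has been recommended on the evidence of a two-user model. We prove that, with its usual price law, it has this property for two users and for no larger number. We then classify the smooth algorithms that have the property at a single link. The classification is for fluid populations, assumes a mild growth condition on the demand, and concerns thresholds at which one simple pair of roots crosses transversally. The demands of different users must be affine functions of one another, and they then determine the price law to second order, up to a constant gain. Proportional and TCP fairness both qualify after a change of price law, and Delay-based fairness does not. In the same setting, every smooth algorithm is sub-critical on some network with at most two links. Finally, we give a price law of class $C^1$ that escapes this obstruction. On any network whose critical roots are simple and cross transversally, solutions starting near the equilibrium converge to it at and just below the threshold, and end exponentially close to it just above.

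## 1. Introduction

In a dual congestion control algorithm, each link adjusts a price according to its excess load, and each user chooses a rate according to the price of its route [2, 3]. Prices reach the users late, so the equilibrium can become unstable when the gain is raised. If the resulting Hopf bifurcation is super-critical, a small stable oscillation appears. If it is sub-critical, no small attractor replaces the equilibrium.

In this paper, we ask whether a designer can rule out the second outcome without knowing who will use the network. The designer chooses the demand function and the price law. The number of users, their delays, their routes and the available capacities are chosen afterwards.

Raina [4] showed that the Proportionally fair, TCP fair and Delay dual algorithms are super-critical when there is one delay. For a general feedback function with one delay, the type is decided by an inequality between its quadratic and cubic coefficients [5, 6]. Equations with two delays were studied in [7, 8]. The closest work is that of Abuthahir and Raina [1], who compared the three algorithms with two users. They found numerical examples of sub-critical bifurcations for TCP fairness and the Delay dual. For Proportional fairness they computed the Lyapunov coefficient and observed from a plot that it is negative, and they recommended Proportional fairness on this basis.

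The type of bifurcation can also be controlled. For a given plant, one can add smooth non-linear feedback [9], and non-smooth terms have been studied as well [10, 11]. Our question differs in that one algorithm must serve every population. We know of no earlier classification or impossibility result of this kind.

In the stability analysis, we locate the first loss of stability for two families of two-delay systems. When the delays are in the ratio three, the critical roots can be made to cross the imaginary axis almost tangentially. The cubic terms of the demand then drop out of the Lyapunov coefficient, and the quadratic terms alone decide its sign. Most of our negative results come from this observation.

In the bifurcation analysis, we first treat the three algorithms of [1]. We prove that Proportional fairness is super-critical for all delays exactly when there are at most two users (Theorem 1). We find infinitely many sub-critical windows of the delay ratio for two TCP users, and a sub-critical range for two Delay dual users (Theorems 2 and 3).

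The main results are Theorems 4–6. The first two concern smooth algorithms that satisfy the growth condition (2), fluid populations, and simple transversal crossings. Theorem 4 lists the algorithms that are never sub-critical at a single link. Theorem 5 shows that none of them keeps the property on two links. Theorem 6 shows that a price law that is only once differentiable excludes a local jump on every network, provided the critical roots are simple and cross transversally.

Section 2 sets out the models. Section 3 contains the stability analysis and Section 4 the bifurcation analysis. Section 5 summarizes the contributions. The Appendix collects the general tools.

## 2. Models

A *dual algorithm* is a pair $(\mathcal D,G)$. The *demand function* $\mathcal D(p,\tau)>0$ is the rate of a user with round-trip time $\tau>0$ at price $p>0$. It is $C^\infty$ in $p$, with $\mathcal D_p<0$. The *price law* $G(p,z)$ is defined for $p>0$ and for excess loads $z$ near zero, with $G(p,0)=0$ and $G_z(p,0)>0$. The algorithm is *smooth* if $G$ is $C^\infty$. We assume this everywhere except in Section 4.6.

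### 2.1 Single link models

Finitely many classes of users share a link. Class $j$ has size $n_j>0$ and round-trip time $\tau_j$. The model is

$$\dot p(t)=\eta\,G\big(p(t),z(t)\big),\qquad z(t)=\sum_j n_j\mathcal D\big(p(t-\tau_j),\tau_j\big)-C. \tag{1}$$

As in [1, 4], the gain $\eta>0$ is the bifurcation parameter. The capacity $C$ is what remains after any unresponsive traffic has been served. We consider only configurations with an equilibrium $p^*>0$. The population is a fluid, so the $n_j$ are arbitrary positive numbers. When we speak of $N$ users, we mean $N$ classes of size one.

**Fair dual.** Here $G=\kappa pz$ and $\mathcal D=(W(\tau)/p)^{1/\alpha}$. Proportional fairness has $\alpha=W=1$. TCP fairness has $\alpha=2$ and $W=\tau^{-2}$.

**Delay dual.** Here $G=\kappa z$ and $\mathcal D=D_{\max}e^{-\alpha_sp/\tau}$.

In Sections 4.4 and 4.5 we assume that

$$\mathcal D_{pp}(p,\tau)/\mathcal D_p(p,\tau)=o(\tau)\quad\text{as }\tau\to\infty,\ \text{for each }p. \tag{2}$$

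For the Fair dual this ratio does not depend on $\tau$, and for the Delay dual it tends to zero.

### 2.2 Network models

Class $j$ now uses a set $R_j$ of links. Every link $l$ runs the law $\dot p_l=\eta G(p_l,z_l)$, where

$$z_l(t)=\sum_{j:\,l\in R_j}n_j\mathcal D\Big(\sum_{m\in R_j}p_m(t-\tau^f_{jl}-\tau^b_{jm}),\ \tau_j\Big)-C_l. \tag{3}$$

The forward and backward delays are non-negative, and $\tau^f_{jl}+\tau^b_{jl}=\tau_j$. We consider equilibria at which all prices are positive.

### 2.3 A common coordinate

Let $u=U(p)$, where $U'(p)=-1/G_z(p,0)$. Then $U$ is a decreasing diffeomorphism onto an open interval, and the price law becomes

$$\dot u=-\eta\big(z+\beta(u)z^2+b(u)z^3+O(z^4)\big). \tag{4}$$

Here $\beta=G_{zz}/(2G_z)$ and $b=G_{zzz}/(6G_z)$, evaluated at $z=0$.

Put $X(u,\tau)=\mathcal D(U^{-1}(u),\tau)$, $q=X_{uu}/(2X_u)$ and $k=X_{uuu}/(6X_u)$. By the chain rule, (2) says that $q(u,\tau)=o(\tau)$. At a single link, with $v=u-u^*$,

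$$z(t)=\sum_jw_j\big(v+q_jv^2+k_jv^3+\cdots\big)(t-\tau_j),\qquad w_j=n_jX_u(u^*,\tau_j)>0,$$

where $q_j=q(u^*,\tau_j)$ and $k_j=k(u^*,\tau_j)$. We call the $w_j$ the *weights*. Any $u^*$ and any positive weights can be obtained by choosing the $n_j$ and $C$.

## 3. Local stability analysis

The *threshold* $\eta_c$ is the largest number such that all characteristic roots have negative real part for $0<\eta<\eta_c$. We call it *regular* if

- $0<\eta_c<\infty$;
- the only imaginary roots at $\eta_c$ are a simple pair $\pm i\omega$, with $\omega>0$;
- this pair satisfies $\operatorname{Re}\lambda'(\eta_c)>0$.

At a single link, the characteristic equation is

$$\lambda+\eta M(\lambda)=0,\qquad M(\lambda)=\sum_jw_je^{-\lambda\tau_j}.$$

Zero is never a root, and roots in the closed right half-plane satisfy $|\lambda|\le\eta M(0)$. Hence the equilibrium is stable for small $\eta$, and stability can be lost only across the imaginary axis.

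Write $\theta_j=\omega\tau_j$. Then $i\omega$, with $\omega>0$, is a root exactly when

$$\sum_jw_j\cos\theta_j=0,\qquad \eta=\frac\omega S,\qquad\text{where } S=\sum_jw_j\sin\theta_j>0. \tag{5}$$

So $\eta_c$ is the least such value of $\omega/S$. Implicit differentiation gives

$$\Lambda:=\eta_c\lambda'(\eta_c)=\frac{i\omega}{\Phi},\qquad \Phi=1+\eta_cM'(i\omega)=1-\frac1S\sum_jw_j\theta_je^{-i\theta_j}. \tag{6}$$

The threshold is regular exactly when the minimizing $\omega$ is unique and $\operatorname{Im}\Phi>0$. Regular thresholds persist under small perturbations (Result II in the Appendix).

For two classes, put $r=\tau_2/\tau_1$ and $\sigma=w_1/w_2$. Scaling both weights leaves $\omega$, $\Phi$ and $\Lambda$ unchanged, so we take $w_2=1$. With $\theta=\theta_1$, the first equation in (5) reads

$$\chi(\theta):=\sigma\cos\theta+\cos r\theta=0.$$

### 3.1 A dominant short delay

**Lemma 1.** *Let $\sigma\ge2$ and $1\le r\le\sigma$. Then $\chi$ has exactly one zero in $(0,\pi)$. It depends continuously on $(\sigma,r)$, and it is the critical value of $\omega\tau_1$. The threshold is regular unless $r=\sigma\in\{3,7,11,\dots\}$.*

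*Proof.* At any zero of $\chi$ we have $\sigma^2\sin^2\theta=\sigma^2-1+\sin^2r\theta$. Therefore

$$\sigma^2\sin^2\theta-r^2\sin^2r\theta=(\sigma^2-r^2)+(r^2-1)\cos^2r\theta\ge0.$$

Equality requires $r=\sigma$ and $\cos\theta=\cos r\theta=0$. So at a zero in $(0,\pi)$ we have $-\chi'=\sigma\sin\theta+r\sin r\theta>0$, except when $r=\sigma\equiv3\pmod4$ and $\theta=\pi/2$. In that case $\chi'=\chi''=0$ and $\chi'''=r-r^3<0$.

Thus $\chi$ changes sign downwards at each zero in $(0,\pi)$. Since $\chi(0)>0>\chi(\pi)$, there is exactly one such zero. Uniqueness implies continuity.

At every zero, $\sigma|\sin\theta|>|\sin r\theta|$, so $S$ has the sign of $\sin\theta$. Also $|S|=|\sigma e^{i\theta}+e^{ir\theta}|\in[\sigma-1,\sigma+1]$. The first zero is at most $2\pi/3$, because $|\cos\theta|\le1/2$ there. Hence it has $\theta/S\le2\pi/(3\sigma-3)$.

Any later zero with $S>0$ exceeds $2\pi$, and so has $\theta/S>2\pi/(\sigma+1)\ge2\pi/(3\sigma-3)$. The first zero is therefore the unique minimizer. Finally, $\operatorname{Im}\Phi=-\theta\chi'(\theta)/S$. ∎

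Two TCP users have $\sigma=r$. For $r\ge2$, Lemma 1 thus identifies the stability boundary that was traced numerically in [1].

**Example 1.** Let $\sigma=4$, $\theta_1=\arccos(-1/4)\in(\pi/2,2\pi/3)$ and $\theta_2=2\pi$. Then $r=\theta_2/\theta_1<4$, so these are the critical phases of a regular threshold. Here

$$\operatorname{Re}\Phi=1-\frac{2\pi-\theta_1}{\sqrt{15}}<0.$$

### 3.2 Delays in the ratio three

**Lemma 2.** *Let $r=3$ and $2\le\sigma<3$. Then the threshold is regular. The critical phase is the $\theta\in[\pi/3,\pi/2)$ with $4\cos^2\theta=3-\sigma$, and*

$$S=2\sin\theta,\qquad \Phi=1+\sigma\theta\cot\theta+4i\theta\cos^2\theta. \tag{7}$$

*Proof.* We have

$$\chi=\cos\theta\,(4\cos^2\theta+\sigma-3),\qquad S=\sin\theta\,(4\cos^2\theta+\sigma-1).$$

At zeros of the second factor of $\chi$, $|S|=\sqrt{\sigma+1}$. At zeros of the first, $|S|=\sigma-1<\sqrt{\sigma+1}$. So the smallest positive zero has the largest value of $|S|$, and it alone minimizes $\theta/S$. At this zero $\cos3\theta=-\sigma\cos\theta$ and $\sin3\theta=(2-\sigma)\sin\theta$. Substituting in (6) gives (7). ∎

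As $\sigma$ increases to $3$, the crossing becomes tangential:

$$\theta\to\frac\pi2,\qquad S\to2,\qquad\Phi\to1,\qquad\Lambda\to\frac{i\pi}{2\tau_1}. \tag{8}$$

## 4. Hopf bifurcation analysis

Let $c_1$ be the cubic coefficient of the Hopf normal form (Result I in the Appendix). A regular threshold is *super-critical* if $\operatorname{Re}c_1<0$ and *sub-critical* if $\operatorname{Re}c_1>0$. The sign is unchanged by a smooth change of coordinate, so we compute it in the coordinate $u$.

Define

$$Q(\lambda)=\sum_jw_jq_je^{-\lambda\tau_j},\qquad K(\lambda)=\sum_jw_jk_je^{-\lambda\tau_j}.$$

Subscripts $0,1,2$ on $M$, $Q$ and $K$ denote their values at $0$, $i\omega$ and $2i\omega$. Thus $M_1=-iS$. Put $T=M_2/(M_2+2iS)$ and write $c_1=\Lambda\Gamma$. This is the harmonic-balance form of the coefficient, in the spirit of [12, 13].

Result III gives $\Gamma$ in two cases. If $G$ is linear in $z$, then

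$$\Gamma=\frac1{M_1}\Big(3K_1-\frac{4Q_0Q_1}{M_0}-\frac{2Q_1Q_2}{M_2+2iS}\Big). \tag{9}$$

If all demands are affine in $u$, then

$$\Gamma=S^2\big(3b-4\beta^2-2\beta^2T\big)+i\beta'S, \tag{10}$$

with $b$, $\beta$ and $\beta'$ evaluated at $u^*$. For one delay, (9) recovers the known condition $k<\frac{22\pi-8}{15\pi}q^2$ for super-criticality [6].

Now apply (9) in the limit (8). There $M_0\to4$, $M_1\to-2i$ and $M_2\to-4$, so $T\to(1+i)/2$. Also

$$Q_0\to3q_1+q_2,\qquad Q_1\to-i(3q_1-q_2),\qquad Q_2\to-(3q_1+q_2),\qquad K_1\to-i(3k_1-k_2).$$

The first two terms of $\Gamma$ become real, and the third tends to $-(1+i)(9q_1^2-q_2^2)/8$. Since $\Lambda$ becomes imaginary,

$$\operatorname{Re}c_1\to\frac{\pi}{16\tau_1}\big(9q_1^2-q_2^2\big)\qquad(r=3,\ \sigma\uparrow3). \tag{11}$$

The cubic coefficients $k_j$ do not appear in this limit.

### 4.1 Proportional fairness

For the Fair dual, $X$ is a multiple of $e^{\kappa u/\alpha}$. The weights are therefore proportional to the equilibrium rates, and (9) becomes

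$$\Gamma=-\frac{\kappa^2}{2\alpha^2}(1+T).$$

Put $L=M_2/(2iS)$. Then $1+T=(1+2L)/(1+L)$, which is a positive multiple of $(1+2L)(1+\bar L)$. By (6), $\operatorname{Re}c_1$ has the sign of

$$\Xi=\operatorname{Re}\Phi\,\operatorname{Im}L-\operatorname{Im}\Phi\,\big(1+3\operatorname{Re}L+2|L|^2\big). \tag{12}$$

**Theorem 1.** *Let $N$ users share one link under the Proportionally fair dual algorithm. If $N\le2$, the threshold is regular and super-critical for all delays. For every $N\ge3$, it is regular and sub-critical on a non-empty open set of delay vectors.*

*Proof.* Let $N=2$ and $\tau_1\le\tau_2$. The case of equal delays covers $N=1$. Put $\vartheta=\pi\tau_1/(\tau_1+\tau_2)\in(0,\pi/2]$, and take unit weights.

Every solution of (5) has $\omega=j\pi/(\tau_1+\tau_2)$ with $j$ odd, and $S=2\sin j\vartheta$. Since $|\sin j\vartheta|<j\sin\vartheta$ for $j\ge3$, the unique minimizer is $j=1$. There

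$$\Phi=1+\Big(\frac\pi2-\vartheta\Big)\cot\vartheta+\frac{i\pi}2,\qquad L=ia,\qquad a=\sin\vartheta-\frac1{2\sin\vartheta}.$$

So the threshold is regular, and $\Xi=a\operatorname{Re}\Phi-\frac\pi2(1+2a^2)$. Up to a positive factor, this is the function plotted in [1]. If $\vartheta\le\pi/4$, then $a\le0$ and $\Xi<0$. Otherwise $0<a\le1/2$ and $\operatorname{Re}\Phi<2$, so $\Xi<1-\pi/2<0$.

Now let $N\ge3$. Give $\lfloor N/3\rfloor$ users the delay $r\tau$, and the others the delay $\tau$. Then $2\le\sigma\le3$, except that $\sigma=4$ when $N=5$. By Result II, it suffices to find one sub-critical value of $r$ in each of four cases.

*Case 1: $2<\sigma<3$.* Take $r=3$. By Lemma 2, $\sigma=1-2\cos2\theta$. Hence

$$M_2=(e^{-2i\theta}-1)(1+e^{-4i\theta}),\qquad L=-\cos2\theta\,e^{-3i\theta}.$$

Put $a=-\cos2\theta\in(\frac12,1)$ and $\psi=3\theta-\pi\in(0,\frac\pi2)$. Then $L=-ae^{-i\psi}$ and $\cos\psi=\sigma\cos\theta$. From (7),

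$$\operatorname{Re}\Phi\ge1+\theta\cos\psi,\qquad0<\operatorname{Im}\Phi<\theta\cos^2\psi.$$

Moreover,

$$1+3\operatorname{Re}L+2|L|^2=(1-a)(1-2a)+3a(1-\cos\psi)<3a\sin^2\psi.$$

Using $\sin\psi\cos\psi\le\frac12$ and $\theta<2$, we obtain

$$\Xi>a\sin\psi\,\Big(1+\theta\cos\psi-\tfrac32\theta\cos\psi\Big)>0.$$

*Case 2: $\sigma=2$.* At $r=3$ the threshold is regular, with $(\theta_1,\theta_2)=(\pi/3,\pi)$ and $\operatorname{Im}\Phi=\pi/3$. Put $\theta_2=\pi+\epsilon$ and $\theta_1=\arccos(\frac12\cos\epsilon)=\pi/3+O(\epsilon^2)$. By Result II, for small $\epsilon$ these are the critical phases for $r=\theta_2/\theta_1$. Up to errors $O(\epsilon^2)$,

$$S=\sqrt3-\epsilon,\qquad M_2=-i(\sqrt3+2\epsilon),\qquad L=-\tfrac12(1+\sqrt3\,\epsilon),\qquad\Xi=\frac{\pi\sqrt3}{6}\,\epsilon.$$

So the threshold is sub-critical for $r$ slightly greater than $3$.

*Case 3: $\sigma=3$.* Let $r\uparrow3$. By Lemma 1 the threshold is regular and $\theta\to\pi/2$. Hence $\Phi\to1$, $L\to i$ and $\Xi\to1$.

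*Case 4: $\sigma=4$.* Take $\theta_1=\arccos(1/8)$ and $\theta_2=4\pi/3$. Then $r\approx2.898$, so Lemma 1 applies. We have

$$S=\frac{\sqrt{63}-\sqrt3}{2},\qquad M_2=-\frac{35}8-i\Big(\frac{\sqrt{63}}8+\frac{\sqrt3}2\Big).$$

To three decimals, $\Phi=1.442+0.680i$ and $L=-0.299+0.705i$. These give $\Xi>0.14$. ∎

In particular, three users with delays $(\tau,\tau,r\tau)$ pass from a super-critical to a sub-critical bifurcation as $r$ increases through $3$.

### 4.2 TCP fairness

Define

$$\xi_\pm=\pi+\arctan3\pm\arccos\frac{3\pi-2}{\pi\sqrt{10}},\qquad y_\pm=\frac2\pi(\xi_\pm-\cos\xi_\pm).$$

Numerically, $y_-\approx2.884$ and $y_+\approx3.007$.

**Theorem 2.** *Let two TCP fair users with delay ratio $r\ge2$ share one link.*

*(i) The threshold is regular unless $r\in\{3,7,11,\dots\}$. It is sub-critical on a punctured neighbourhood of each of these ratios.*

*(ii) Fix $y\in[0,4)$ with $y\ne3$, and let $r=4j+y$. For all large integers $j$, the threshold is sub-critical if $y\in(y_-,y_+)$, and super-critical if $y\notin[y_-,y_+]$.*

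*Proof.* Lemma 1 applies with $\sigma=r$. As $r\to r_0\in\{3,7,11,\dots\}$, we have $\theta\to\pi/2$, $\Phi\to1$ and $L\to i(r_0+1)/(2r_0-2)$. So $\Xi$ has a positive limit, which proves (i).

For (ii), the equation $\chi=0$ reads $r\sin(\theta-\pi/2)=\cos\theta_2$. Hence $\theta_2-\cos\theta_2=\pi r/2+O(r^{-2})$. The map $\xi\mapsto\xi-\cos\xi$ is an increasing homeomorphism of $\mathbb R$. Therefore $\theta_2-2\pi j$ converges to the solution $\xi$ of $\xi-\cos\xi=\pi y/2$.

Also $\theta\to\pi/2$ and $S/r\to1$. It follows that $L\to i/2$ and $\Phi\to1+\frac{i\pi}2-\frac\pi2e^{-i\xi}$. Thus

$$\Xi\to-\frac\pi4\Big(3-\frac2\pi+\cos\xi+3\sin\xi\Big).$$

Modulo $2\pi$, this limit is positive on $(\xi_-,\xi_+)$ and negative outside $[\xi_-,\xi_+]$. ∎

### 4.3 Delay dual

**Theorem 3.** *Let two Delay dual users with $\tau_2=3\tau_1$ share one link. The threshold is regular and sub-critical whenever $C<2D_{\max}$ is sufficiently close to $2D_{\max}$.*

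*Proof.* Here $q_j=\kappa\alpha_s/(2\tau_j)$ and $k_j=2q_j^2/3$, independently of $p^*$. The weight ratio is $\sigma=3e^{-2\alpha_sp^*/(3\tau_1)}$. As $C\uparrow2D_{\max}$, we have $p^*\downarrow0$ and $\sigma\uparrow3$. Lemma 2 applies, and the limit (11) is positive because $q_2=q_1/3$. ∎

### 4.4 General algorithms at a single link

All three standard algorithms can therefore be sub-critical. We now find the algorithms that cannot.

**Theorem 4.** *Let $(\mathcal D,G)$ be a smooth dual algorithm satisfying (2), and fix $C_0\in(0,\infty]$. For the fluid model (1), the following are equivalent.*

*(a) No configuration with two classes and $C<C_0$ has a sub-critical regular threshold.*

*(b) No configuration has a sub-critical regular threshold.*

*(c) There are functions $A$ and $B>0$ such that, for all $p$ and $\tau$,*

$$\mathcal D(p,\tau)=A(\tau)+B(\tau)U(p),\qquad G_{zz}(p,0)=0,\qquad G_{zzz}(p,0)\le0.$$

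*If (c) holds and $G_{zzz}(p^*,0)<0$, then every regular threshold with equilibrium price $p^*$ is super-critical. On the bifurcating cycle, the load has amplitude*

$$(2+o(1))\sqrt{\frac{\eta/\eta_c-1}{3|b(u^*)|}}\qquad\text{as }\eta\downarrow\eta_c. \tag{13}$$

The bound $C_0$ allows the price law to be tuned to the physical capacity of the link.

*Proof.* Suppose that (c) holds. By (10), $\Gamma=3bS^2$ is real, so $\operatorname{Re}c_1=3bS^2\operatorname{Re}\Lambda\le0$. This proves (b). If $b<0$, Result I gives a stable cycle whose radius $|\zeta|$ satisfies $|\zeta|^2\sim(\eta/\eta_c-1)/(3|b|S^2)$. To leading order the load has amplitude $2S|\zeta|$, which gives (13).

Clearly (b) implies (a). We now assume (a) and deduce (c).

Multiply all class sizes and $C$ by $\epsilon>0$. This preserves $u^*$. In terms of $\tilde z=z/\epsilon$ and $\tilde\eta=\epsilon\eta$, equation (4) becomes

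$$\dot u=-\tilde\eta\big(\tilde z+\epsilon\beta(u)\tilde z^2+\epsilon^2b(u)\tilde z^3+\cdots\big). \tag{14}$$

Regularity, $\Lambda$ and $T$ do not depend on $\epsilon$. As $\epsilon\to0$, the capacity falls below $C_0$, and $c_1$ converges to the value given by (9).

*Step 1: the demands are affine.* Fix $u^*$ and $\tau$, and take two classes with delays $\tau$ and $3\tau$. Suppose that $9q(u^*,\tau)^2>q(u^*,3\tau)^2$. Choose $\sigma$ close to $3$ and then $\epsilon$ small. By Lemma 2 and (11), the threshold is regular and sub-critical, contrary to (a). Hence

$$|q(u^*,3\tau)|\ge3|q(u^*,\tau)|\quad\text{for every }\tau.$$

Iterating gives $|q(u^*,\tau)|\le3^{-j}|q(u^*,3^j\tau)|$, and the right side tends to zero by (2). Since $u^*$ is arbitrary, $X_{uu}\equiv0$. So $X=A(\tau)+B(\tau)u$, and formula (10) is available from now on.

*Step 2: $\beta'=0$.* At a regular threshold, the scaling replaces $S$ by $\epsilon S$. Hence

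$$\operatorname{Re}c_1=-\epsilon\beta'(u^*)S\operatorname{Im}\Lambda+O(\epsilon^2).$$

By (6), $\operatorname{Im}\Lambda$ has the sign of $\operatorname{Re}\Phi$. This sign is positive in Lemma 2 and negative in Example 1. So (a) forces $\beta'(u^*)=0$.

*Step 3: $\beta=0$.* Fix $\epsilon$ so small that $C<C_0$ for the weights $(\epsilon\sigma,\epsilon)$ with $2\le\sigma\le3$. Take $r=3$ and let $\sigma\uparrow3$. Then $S\to2\epsilon$ and $T\to(1+i)/2$. By (8) and (10),

$$\operatorname{Re}c_1\to\frac{2\pi\epsilon^2}{\tau_1}\,\beta(u^*)^2.$$

So (a) forces $\beta(u^*)=0$.

*Step 4: $b\le0$.* Now $\operatorname{Re}c_1=3b(u^*)S^2\operatorname{Re}\Lambda$ at every regular threshold. So (a) gives $b(u^*)\le0$. ∎

**Corollary.** *Let $\mathcal D$ satisfy (2). Some smooth price law makes every regular single-link threshold super-critical if and only if $\mathcal D(p,\tau)=A(\tau)+B(\tau)d(p)$ for some functions $A$, $B$ and $d$. Otherwise, every smooth price law has a sub-critical regular threshold with two classes.*

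*Proof.* If $\mathcal D$ has this form, we may take $d$ smooth with $d'<0$. Then $G=\tanh(z)/|d'(p)|$ satisfies (c), with $G_{zzz}(p,0)<0$. The rest follows from the equivalence of (a) and (c). ∎

Delay-based fairness fails this test, because $\mathcal D_{pp}/\mathcal D_p=-\alpha_s/\tau$ depends on $\tau$. Every weighted $\alpha$-fair demand passes it. For any $z_0>0$, a suitable law is

$$\dot p=\eta\,\kappa\,p^{1+1/\alpha}\,z_0\tanh(z/z_0). \tag{15}$$

The exponent of $p$ is $2$ for Proportional fairness and $3/2$ for TCP fairness, in place of the usual $1$. By Theorem 4, no other exponent works.

Under (15), the load amplitude is $2z_0\sqrt{\eta/\eta_c-1}$ to leading order, whatever the users and their delays. There is a cost. The total weight now grows with the number of users, whereas under the usual law it equals $\kappa C/\alpha$.

### 4.5 Networks

Condition (c) makes each demand affine in the state of its link. On a longer route the prices are added, and this destroys the affine structure.

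**Theorem 5.** *Every smooth dual algorithm satisfying (2) has a sub-critical regular threshold in some fluid network (3) with at most two links.*

*Proof.* By Theorem 4, we may assume (c). Since demands are positive, $U$ is bounded below. We normalize it so that its range is an interval $(0,u_+)$. A user crossing two links has demand $A(\tau)+B(\tau)J(u_1,u_2)$, where

$$J(u_1,u_2)=U\big(U^{-1}(u_1)+U^{-1}(u_2)\big).$$

The function $J$ is smooth and symmetric, its first partial derivatives are positive, and $0<J<\min(u_1,u_2)$.

*Step 1: $(\partial_1+\partial_2)^2J$ does not vanish identically.* Suppose that it does. For each $x\in[0,u_+)$, the function $v\mapsto J(v,v+x)$ is then affine, and it tends to zero with $v$. So $J(v,v+x)=a(x)v$, with $a$ smooth and $a(0)>0$.

Symmetry gives $\partial_2J(v,v)=a(0)/2$. Differentiating in $x$ gives $\partial_2J(v,v)=a'(0)v$. These cannot both hold for all $v$.

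*Step 2: the network.* Choose a point $u^*=(u_1^*,u_2^*)$ at which $(\partial_1+\partial_2)^2J\neq0$. For $v\in\mathbb R^2$, write

$$f(v):=\frac{J(u^*+v)-J(u^*)}{(\partial_1+\partial_2)J(u^*)}=\rho v+f_2(v,v)+f_3(v,v,v)+\cdots.$$

Here $\rho=(\rho_1,\rho_2)$ is a positive row vector whose entries sum to one, and $f_2,f_3$ are real symmetric forms. With $\mathbf 1=(1,1)^{\mathsf T}$, we have $\hat q:=f_2(\mathbf 1,\mathbf 1)\ne0$.

Let two classes, with delays $\tau$ and $3\tau$, cross both links. Let a third class, with delay $\tau$, use link 1 only. Set all forward delays to zero. Given $\sigma\in[2,3)$ and $\delta>0$, choose the sizes and capacities so that $u^*$ is an equilibrium and

$$z_2(t)=\sigma f\big(v(t-\tau)\big)+f\big(v(t-3\tau)\big),\qquad z_1(t)=z_2(t)+\delta\,v_1(t-\tau).$$

The scaling (14) applies to networks as well. It therefore suffices to find a sub-critical regular threshold for the system $\dot v_l=-\eta z_l$, $l=1,2$.

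*Step 3: the threshold.* Put $M(\lambda)=\sigma e^{-\lambda\tau}+e^{-3\lambda\tau}$. The characteristic matrix is

$$\Delta(\lambda)=\lambda I+\eta M(\lambda)\mathbf 1\rho+\eta\delta e^{-\lambda\tau}\operatorname{diag}(1,0).$$

With $\lambda=\eta s$, the equation $\det\Delta=0$ becomes

$$s\big(s+M(\eta s)\big)+\delta e^{-\eta s\tau}\big(s+\rho_2M(\eta s)\big)=0.$$

Its roots with $\operatorname{Re}s\ge0$ are uniformly bounded for $\delta\le1$. At $\delta=0$, the roots are those of the system in Lemma 2, together with the simple root $s=0$.

By the implicit function theorem, the root $s=0$ moves to $-\rho_2\delta+O(\delta^2)$, uniformly for $\eta$ in bounded subsets of $[0,\infty)$. The argument for Result II applies to the other roots. So for small $\delta>0$ the threshold is regular, and $(\eta_c,\omega)$ converges to its value in Lemma 2 as $\delta\downarrow0$.

*Step 4: the type.* We use Result I. The matrix $\Delta(0)$ becomes singular as $\delta\downarrow0$. However, every non-linear term of the system is a multiple of $\mathbf 1$, and for every $\delta>0$,

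$$\Delta(0)^{-1}\mathbf 1=\frac{\mathbf e_2}{\eta M_0\rho_2},\qquad\mathbf e_2=(0,1)^{\mathsf T}.$$

At $\delta=0$ we have $\Delta(\lambda)\mathbf 1=(\lambda+\eta M)\mathbf 1$ and $\rho\Delta(\lambda)=(\lambda+\eta M)\rho$. So the normalized null vectors of $\Delta(i\omega)$ may be chosen to converge to $\mathbf 1$ and $\rho/\Phi$. Also, $\Delta(2i\omega)^{-1}\mathbf 1$ converges to $\mathbf 1/(2i\omega+\eta_cM_2)$.

In the notation of Result I, it follows that

$$h_{11}\to-\frac{2\hat q}{\rho_2}\,\mathbf e_2,\qquad h_{20}(0)\to-2\hat qT\,\mathbf 1.$$

Hence, as $\delta\downarrow0$,

$$c_1\to\Lambda\Big(3f_3(\mathbf 1,\mathbf 1,\mathbf 1)-\frac{4\hat q}{\rho_2}f_2(\mathbf 1,\mathbf e_2)-2\hat q^{\,2}T\Big).$$

The first two terms in the bracket are real and independent of $\sigma$. By (8), the real part of this limit tends to $\pi\hat q^{\,2}/(2\tau)>0$ as $\sigma\uparrow3$. We choose $\sigma$ close to $3$, then $\delta$ small, and finally the scale $\epsilon$ small. ∎

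### 4.6 A price law that is not smooth

The proofs above use the fact that a smooth saturation acts at the same order as the curvature of the demand. We now use a saturation that acts at a lower order. We also make it slowly varying, so that links oscillating with different amplitudes reduce their gains by nearly the same factor.

Let $g$ be any smooth positive function, and put

$$G(p,z)=g(p)\,z\,\big(1-\varphi(|z|)\big),\qquad\varphi(x)=\frac1{\log(e^2+1/x)},\quad\varphi(0)=0. \tag{16}$$

We have $0\le\varphi<1/2$ and $0\le x\varphi'(x)\le\varphi(x)^2$. So $G$ is $C^1$ and increasing in $z$. It has the same equilibria and linearization as the law $g(p)z$, and hence the same fairness and threshold.

**Theorem 6.** *Consider the law (16), with any demand function, on any network (3) with an equilibrium $p^*$. Suppose that $0<\eta_c<\infty$, and that every imaginary root at $\eta_c$ is simple and has $\operatorname{Re}\lambda'(\eta_c)>0$. Then there are constants $\delta,\gamma_*>0$ and a neighbourhood of the equilibrium, all depending on the system, with the following property.*

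*If $|\eta-\eta_c|<\delta$, every solution starting in this neighbourhood exists for all $t\ge0$. If $\eta\le\eta_c$, it converges to $p^*$. If $\eta>\eta_c$, then*

$$\limsup_{t\to\infty}|p(t)-p^*|\le\gamma_*\exp\Big(-\frac{\eta}{\eta-\eta_c}\Big).$$

Several pairs of roots may cross together, and they may be resonant.

*Proof.* In the coordinates $v=u-u^*$, the system is

$$\dot v_l=-\eta z_l\big(1-\varphi(|z_l|)\big),\qquad z=\ell(v_t)+O(\|v_t\|^2).$$

Here $v_t$ is the history segment, $\|\cdot\|$ is the supremum norm, and $\ell$ is linear. Let $\gamma_0$, $\gamma$ and $\mu_0$ be the constants of Result IV.

For $x,R>0$ we have $|1/\varphi(x)-1/\varphi(R)|\le|\log(x/R)|$. Hence

$$x\,|\varphi(x)-\varphi(R)|\le R\,\varphi(x)\varphi(R)\,\frac xR\Big|\log\frac xR\Big|.$$

If $x/R$ is bounded above and $R$ is small, then $\varphi(x)\le2\varphi(R)$, and the right side is $O(R\varphi(R)^2)$. Also $R^2=O(R\varphi(R)^2)$. So, as long as $\|v_t\|\le2\gamma_0R$,

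$$\dot v=-\eta\big(1-\varphi(R)\big)\ell(v_t)+E(t),\qquad|E(t)|\le\gamma_1R\,\varphi(R)^2.$$

The constant $\gamma_1$ is independent of small $R$ and of $\eta\in[\eta_c/2,2\eta_c]$.

Put $\nu=1-\eta_c/\eta$. The gain in the last equation is $\eta_c-\mu$, where $\mu=\eta(\varphi(R)-\nu)$. Let $\gamma_2=8\gamma_0\gamma_1/(\gamma\eta_c)$, and consider the condition

$$\varphi(R)-\nu\ge\gamma_2\varphi(R)^2. \tag{17}$$

Choose $R_0\le e^{-2}$, and then $\delta\le\eta_c/2$, so small that the following hold whenever $|\eta-\eta_c|<\delta$:

- the bound on $E$ and the inequality $\mu\le\mu_0$ hold for all $R\le R_0$;
- $\gamma_2\varphi(R_0)\le1/2$;
- (17) holds at $R=R_0$.

Suppose that $R\le R_0$ satisfies (17) and that $\|v_0\|\le R$. As long as $\|v_t\|\le2\gamma_0R$, Result IV gives

$$\|v_t\|\le\gamma_0Re^{-\gamma\mu t}+R/4.$$

So the solution never reaches the bound $2\gamma_0R$, and eventually $\|v_t\|\le R/2$. We repeat this argument with $R=R_0,R_0/2,R_0/4,\dots$ for as long as (17) holds.

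If $\nu\le0$, then (17) always holds, and $v(t)\to0$.

If $\nu>0$, let $R$ be the first term at which (17) fails. Then $\limsup\|v_t\|\le4\gamma_0R$. The failure of (17), together with $\gamma_2\varphi(R)\le1/2$, gives

$$\frac1\nu<\frac1{\varphi(R)\big(1-\gamma_2\varphi(R)\big)}\le\frac1{\varphi(R)}+2\gamma_2\le\log\frac2R+2\gamma_2.$$

Thus $R<2e^{2\gamma_2}e^{-1/\nu}$, where $1/\nu=\eta/(\eta-\eta_c)$. Distances in $u$ and in $p$ are comparable near the equilibrium, so the theorem follows. ∎

Table 1 collects the results for smooth laws.

**Table 1.** Type of bifurcation at regular thresholds. The first three columns of results refer to a single link.

| Fairness | Two users, usual law | Any population, usual law | Any population, best smooth law | At most two links, any smooth law |
|---|---|---|---|---|
| Proportional | always super-critical | can be sub-critical | always super-critical | can be sub-critical |
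| TCP | can be sub-critical | can be sub-critical | always super-critical | can be sub-critical |
| Delay-based | can be sub-critical | can be sub-critical | can be sub-critical | can be sub-critical |

## 5. Contributions

We asked which dual algorithms avoid a sub-critical loss of stability for every population of users. We confirmed the two-user findings of [1] with proofs. We also showed that the guarantee they suggest for Proportional fairness fails for every larger number of users.

For smooth algorithms satisfying (2), in the fluid model and at regular thresholds, we answered the question completely. At one link, a notion of fairness admits a suitable price law exactly when its demands are affine functions of one another. This puts Proportional and TCP fairness on the same footing and excludes Delay-based fairness. Once two links are allowed, no such algorithm remains. The $C^1$ law (16) excludes a local jump on every network whose critical roots are simple and cross transversally.

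All of these results are local. We have not estimated the size of the jump in the sub-critical examples, or the size of the neighbourhood in Theorem 6. We also do not know whether condition (2) can be dropped, or whether smooth algorithms with additional state variables can escape Theorem 5.

## Appendix

The first result is quoted from [14, Chapter X]; see also [15].

**Result I.** Let $\dot v=F(v_t,\eta)$ be a smooth delay equation with $F(0,\eta)=0$ and a regular threshold $\eta_c$. At $\eta_c$, let $\Delta$ be the characteristic matrix, and let $F_2,F_3$ be the second and third derivatives of $F$ at zero. Choose a column $\mathbf a$ and a row $\mathbf a^*$ with

$$\Delta(i\omega)\mathbf a=0,\qquad\mathbf a^*\Delta(i\omega)=0,\qquad\mathbf a^*\Delta'(i\omega)\mathbf a=1.$$

Put $\phi(s)=e^{i\omega s}\mathbf a$, and define

$$h_{20}(s)=e^{2i\omega s}\Delta(2i\omega)^{-1}F_2(\phi,\phi),\qquad h_{11}=\Delta(0)^{-1}F_2(\phi,\bar\phi).$$

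On the center manifold, $v_t=2\operatorname{Re}(\zeta\phi)+\cdots$. The normal form is $\dot\zeta=\lambda(\eta)\zeta+c_1\zeta|\zeta|^2+\cdots$, where

$$c_1=\tfrac12\,\mathbf a^*\big[F_2(\bar\phi,h_{20})+2F_2(\phi,h_{11})+F_3(\phi,\phi,\bar\phi)\big]. \tag{18}$$

If $\operatorname{Re}c_1<0$, stable cycles bifurcate for $\eta>\eta_c$. If $\operatorname{Re}c_1>0$, unstable cycles bifurcate for $\eta<\eta_c$. In both cases $|\zeta|^2\sim-(\eta-\eta_c)\operatorname{Re}\lambda'(\eta_c)/\operatorname{Re}c_1$.

**Result II.** A regular threshold at a single link remains regular under small changes of the weights and delays. The quantities $\eta_c$, $\omega$ and $c_1$ depend continuously on these parameters and on the Taylor coefficients.

*Calculations.* Put $\lambda=\eta s$, so that the characteristic equation is $s+M(\eta s)=0$. This also makes sense at $\eta=0$. Solutions with $\operatorname{Re}s\ge0$ have $|s|\le M(0)$. For $0\le\eta\le\eta_c$, the only such solutions $(s,\eta)$ are $(\pm i\omega/\eta_c,\eta_c)$.

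Fix small neighbourhoods of these two points. By compactness, there is $\eta_1>\eta_c$ such that, after any sufficiently small perturbation, all solutions with $\operatorname{Re}s\ge0$ and $0\le\eta\le\eta_1$ lie in these neighbourhoods. In each of them the implicit function theorem gives a single branch of simple roots, $C^1$-close to the original branch. It crosses the imaginary axis once, transversally. The continuity of $c_1$ follows from (18).

**Result III.** Formulas (9) and (10) hold.

*Calculations.* Take $\mathbf a=1$, $\mathbf a^*=1/\Phi$ and $\eta=\eta_c$. Then

$$\Delta(0)=\eta M_0,\qquad\Delta(2i\omega)=\eta(M_2+2iS),\qquad\Lambda=-\eta M_1/\Phi.$$

Suppose first that $G$ is linear in $z$. Then $F_2(\phi_1,\phi_2)=-2\eta\sum_jw_jq_j\phi_1(-\tau_j)\phi_2(-\tau_j)$, and so

$$h_{11}=-\frac{2Q_0}{M_0},\qquad h_{20}(0)=-\frac{2Q_2}{M_2+2iS}.$$

The three terms in the bracket of (18) are $-2\eta Q_1h_{20}(0)$, $-4\eta Q_1h_{11}$ and $-6\eta K_1$. This gives (9).

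Suppose next that the demands are affine, and put $\ell\phi=\sum_jw_j\phi(-\tau_j)$. Up to third order,

$$F=-\eta\big(z+\beta z^2+\beta'v(t)z^2+bz^3\big),\qquad z=\ell v_t.$$

Hence $\ell h_{11}=-2\beta S^2$ and $\ell h_{20}=-2\beta M_1^2T$. The three terms in the bracket are now

$$4\eta\beta^2S^2M_1T,\qquad8\eta\beta^2S^2M_1,\qquad-\eta\big(6bS^2M_1+2\beta'(2S^2+M_1^2)\big).$$

Since $M_1=-iS$, this gives (10).

**Result IV.** Under the hypotheses of Theorem 6, there are $\gamma_0\ge1$ and $\gamma,\mu_0>0$ such that, for $0<\mu\le\mu_0$, every solution of $\dot v=-(\eta_c-\mu)\ell(v_t)+E(t)$ satisfies

$$\|v_t\|\le\gamma_0e^{-\gamma\mu t}\|v_0\|+\frac{\gamma_0}{\gamma\mu}\sup_{[0,t]}|E|.$$

*Calculations.* We use the spectral decomposition and the variation-of-constants formula for linear delay equations [16, Chapters 6 and 7]. Let $\mathcal S_\mu(t)$ be the solution operator for $E=0$. Let $\Pi_\mu$ be the spectral projection for the finitely many roots that continue the imaginary roots at $\mu=0$.

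These roots are simple, and their individual projections are continuous in $\mu$. By transversality, their real parts are at most $-\gamma\mu$ for some $\gamma>0$. So $\|\mathcal S_\mu(t)\Pi_\mu\|=O(e^{-\gamma\mu t})$, uniformly for small $\mu$.

At $\mu=0$, the other roots have real parts below a negative constant. Hence $\|\mathcal S_0(t_0)(I-\Pi_0)\|<1/2$ for some $t_0$. This inequality persists for small $\mu$, by continuity in the operator norm. So $\mathcal S_\mu(t)(I-\Pi_\mu)$ decays exponentially, uniformly in $\mu$.

Therefore $\|\mathcal S_\mu(t)\|=O(e^{-\gamma\mu t})$, uniformly for small $\mu$. The fundamental matrix obeys the same estimate, since its history segments are continuous after one maximal delay. Variation of constants gives the stated bound.
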